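\documentclass[12pt, a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\renewcommand{\labelenumi}{(\alph{enumi})}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Hyp}{Hyp}
\DeclareMathOperator{\Be}{Beta}

\begin{document}

\title{Sharp Lower Bounds on the Probability\\ That a Hypergeometric Random Variable\\ Exceeds Its Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far Doerr's bounds $1/4$ and $0.0370$, for a binomial variable to exceed its expectation and to exceed it by more than one, extend to sampling without replacement. Let $X$ count the black balls in a sample from an urn of $N$ balls. Assume that the expected numbers of black balls inside and of white balls outside the sample are both at least one. For every integer $t \ge 0$, the event $X > E[X]+t$ is then either impossible or has probability at least $\binom{M/m}{m}\big/\binom{M}{m}$, where $m = t+2$ and $M = \max\{N,m^2\}$. This is attained for every multiple $N \ge m^2$ of $m$. The optimal constants for $t=0$ and $t=1$ are therefore $1/6$ and $1/84$, and the binomial bounds follow as $N \to \infty$. Up to symmetry, the bound $1/4$ fails for exactly one infinite family and ten further urns. The main tool is a monotonicity theorem for hypergeometric tails.
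\end{abstract}

\section{Introduction}

Draw $n$ balls without replacement from an urn with $K$ black and $N-K$ white balls, where $K, n \in [1..N-1]$. The number $X$ of black balls drawn has the hypergeometric distribution $\Hyp(N,K,n)$, given by $\Pr[X=i] = \binom Ki \binom{N-K}{n-i}/\binom Nn$. We ask how unlikely it can be that $X$ exceeds $E[X]$, or exceeds it by a prescribed margin.

For sampling with replacement, this question arose in learning theory and in the analysis of randomized algorithms. Greenberg and Mohri~\cite{GM} proved $\Pr[Y \ge E[Y]] > \frac14$ for $Y \sim \Bin(n,p)$ with $p > \frac1n$. Doerr treated the strict event and the margin one.

\begin{lemma}[Doerr~\cite{Doerr}]\label{ldoerr}
Let $Y \sim \Bin(n,p)$.
\begin{enumerate}
\item If $\ln(\frac43) \le np < n$, then $\Pr[Y > E[Y]] \ge \frac14$.
\item If $1 \le np < n-1$, then $\Pr[Y > E[Y]+1] \ge 0.0370$.
\end{enumerate}
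\end{lemma}

He also gave lower bounds that tend to $\frac12$ as $np$ and $n(1-p)$ grow. Pinelis~\cite{Pinelis} showed that the threshold $\ln(\frac43)$ is optimal, and Wiklund found the optimal constant for each integer margin.

\begin{lemma}[Wiklund~\cite{Wiklund}]\label{lwiklund}
Let $t \ge 0$ be an integer and $Y \sim \Bin(n,p)$ with $1 \le np < n-t$. With $k = \lfloor np \rfloor$ and $m = k+t+1$, we have $\Pr[Y > E[Y]+t] \ge (k/m)^m$.
\end{lemma}

Thus the constants $\frac14$ and $\frac1{27}$ cannot be improved, and what remains is to ask how much they depend on the balls being replaced. Wiklund's proof uses Hoeffding's theorem on sums of independent Bernoulli variables~\cite{Hoeffding}, in the manner of Anderson and Samuels~\cite{AS}. A hypergeometric variable is such a sum~\cite{VM}. However, Hoeffding's theorem bounds $\Pr[X \ge j]$, $j \ge E[X]+1$, from \emph{above} by the binomial tail (see also Uhlmann~\cite{Uhlmann}), which is the wrong direction here.

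The closest earlier work on lower bounds is by Ai and Pelekis~\cite{AP}. They prove $\Pr[X \ge E[X]] \ge n/N$ for $N \ge 8n$, and a second bound for the same event when $1 \le E[X] \le \min\{K,n\}-1$ and $(N-K)(N-n) > N$. Ai, Karagiannis, Ku\v{z}elka, and Pelekis~\cite{AKKP} study the larger class of discrete distributions with increasing failure rate. To our knowledge, the optimal hypergeometric counterparts of Lemmas~\ref{ldoerr} and~\ref{lwiklund} were not known.

In this work we find them. Consider the expected numbers of black and white balls inside and outside the sample,
\begin{equation}\label{eqtable}
a = \frac{nK}{N}, \quad b = \frac{n(N-K)}{N}, \quad c = \frac{(N-n)K}{N}, \quad d = \frac{(N-n)(N-K)}{N},
\end{equation}
and let $\alpha = \min\{a,d\}$ and $\beta = \min\{b,c\}$. These take the roles of $np$ and $n(1-p)$. The event $X > E[X]+t$ is possible if and only if $\beta > t$. Some assumption on $\alpha$ is needed, since Markov's inequality gives $\Pr[X > E[X]] \le \alpha$.

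For $\alpha \ge 1$ and every integer $t$ with $0 \le t < \beta$, Theorem~\ref{tmain} gives
\begin{equation}\label{eqmain}
\Pr[X > E[X]+t] \ \ge\ \binom{M/m}{m}\bigg/\binom{M}{m} \ \ge\ \binom{m^2}{m}^{-1},
\end{equation}
where $m = t+2$ and $M = \max\{N,m^2\}$. The first bound is attained for every multiple $N \ge m^2$ of $m$, and the second for $N = m^2$. For $t=0$ and $t=1$, the bounds read
\[
\frac14 \cdot \frac{M-2}{M-1} \ge \frac16 \qquad\text{and}\qquad \frac1{27} \cdot \frac{(M-3)(M-6)}{(M-1)(M-2)} \ge \frac1{84}.
\]
The theorem also covers the assumption $\alpha \ge k$ for any $k \in \N$, and so contains Lemma~\ref{lwiklund} as the limit $N \to \infty$. Under Doerr's weaker assumption $\alpha \ge \ln(\frac43)$, Theorem~\ref{tquarter} lists all urns for which the bound $\frac14$ fails. If all four numbers in~\eqref{eqtable} are at least $k \in \N$, then $\Hyp(4k,2k,2k)$ is the worst case for every integer margin $t \ge 0$ (Corollary~\ref{chalf}).

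These results rest on one comparison principle (Theorem~\ref{tmono} and Corollary~\ref{ccomp}). If $t \ge 0$ and $E[X]+t$ is an integer, then every urn whose parameters $\alpha$, $\beta$, and $N$ are at least those of $X$ is at least as likely to exceed its expectation by more than $t$. To prove this, we extend the tail probability to real parameters by a classical identity and differentiate.

\section{Preliminaries}

We write $\N = \{1,2,\dots\}$ and $[x..y]$ for the set of integers from $x$ to $y$. For real $x$, we use $\binom xm = x(x-1)\cdots(x-m+1)/m!$.

A \emph{table} is a quadruple $T = (a,b,c,d)$ of positive reals with $ad = bc$. Its parameters are
\[
\alpha = \min\{a,d\}, \qquad \beta = \min\{b,c\}, \qquad \rho = ad = bc, \qquad N = a+b+c+d.
\]
They satisfy $\alpha,\beta \le \sqrt\rho$ and
\begin{equation}\label{eqN}
N = \alpha + \rho/\alpha + \beta + \rho/\beta.
\end{equation}
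Conversely, all positive $\alpha,\beta,\rho$ with $\alpha,\beta \le \sqrt\rho$ belong to a table, which is unique up to exchanging $a$ with $d$ and $b$ with $c$. The parameters of tables $T'$ and $T^*$ carry the same decoration as the table.

The table of $X \sim \Hyp(N,K,n)$ is~\eqref{eqtable}. For it, $E[X] = a$, $n = a+b$, $K = a+c$, and $N-K-n = d-a$. Replacing $(K,n)$ by $(n,K)$ or by $(N-K,N-n)$ changes neither $\alpha,\beta,\rho$ nor the distribution of $X - E[X]$. We may therefore always assume that the urn is \emph{normalized}, that is, $n \le K$ and $n+K \le N$. Then $\alpha = a$ and $\beta = b$.

For $A,B,C,D > 0$, let $G_A, G_B, G_C, G_D$ be four independent gamma variables with these shape parameters and unit scale. Let
\[
F(A,B,C,D) := \Pr[G_A G_D < G_B G_C].
\]
This function is symmetric in $A,D$ and in $B,C$. Since shape parameters add under independent sums, it decreases in $A,D$ and increases in $B,C$. The next identity is classical in the theory of Fisher's exact test, see Altham~\cite{Altham}.

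\begin{lemma}\label{lrep}
Let $X \sim \Hyp(N,K,n)$ have the table $(a,b,c,d)$. Let $x > 0$ be such that $j = a+x$ is an integer with $j \le \min\{K,n\}$. Then
\[
\Pr[X \ge j] = F(a+x,\, b+1-x,\, c+1-x,\, d+x).
\]
\end{lemma}

\begin{proof}
The four arguments are the positive integers $A = j$, $B = n-j+1$, $C = K-j+1$, and $D = N-K-n+j$. Give the balls independent uniform labels in $[0,1]$ and draw the $n$ balls with the smallest labels. Then $X \ge j$ if and only if the $j$-th smallest black label $U$ is below the $(n-j+1)$-th smallest white label $V$. These labels are independent, with $U \sim \Be(A,C)$ and $V \sim \Be(B,D)$. Hence $U/(1-U)$ and $V/(1-V)$ are distributed as $G_A/G_C$ and $G_B/G_D$.
\end{proof}

Let $f_{A,B,C,D}$ be the density of $\ln G_A + \ln G_D - \ln G_B - \ln G_C$. The density $\exp(Ay-e^y)/\Gamma(A)$ of $\ln G_A$ is log-concave, and convolution preserves log-concavity. So $f_{A,B,C,D}$ is log-concave. It is also positive and continuous, and tends to zero at $\pm\infty$. Part~(c) below is a form of Barnes' first lemma.

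\begin{lemma}\label{ldens}
\begin{enumerate}
\item For $0 < s < \min\{A,D\}$, the function $e^{-sy} f_{A,B,C,D}(y)$ is a constant multiple of $f_{A-s,B+s,C+s,D-s}(y)$.
\item $f_{A,B,C,D}(0) = B \int_0^\infty e^{-Bx} f_{A,B+1,C,D}(-x)\,dx$.
\item $\displaystyle f_{A,B,C,D}(0) = \frac{\Gamma(A+B)\,\Gamma(A+C)\,\Gamma(B+D)\,\Gamma(C+D)}{\Gamma(A)\,\Gamma(B)\,\Gamma(C)\,\Gamma(D)\,\Gamma(A+B+C+D)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The statement corresponding to~(a) holds for each of the four summands, and multiplication by $e^{-sy}$ respects convolution. For~(b), recall that $G_B$ is distributed as the product of $G_{B+1}$ and an independent $\Be(B,1)$ variable. The negative logarithm of the latter is exponential with rate $B$.

For~(c), let $\mathrm B$ denote the beta function. The density of $\ln(G_A/G_B)$ is $e^{Ay}(1+e^y)^{-A-B}/\mathrm B(A,B)$. The value $f_{A,B,C,D}(0)$ is the integral of its product with the density of $\ln(G_C/G_D)$. This integral is $\mathrm B(A+C,B+D)/(\mathrm B(A,B)\,\mathrm B(C,D))$.
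\end{proof}

\begin{lemma}\label{lderiv}
The function $F$ is continuously differentiable. With $f = f_{A,B,C,D}$,
\begin{align*}
-\partial_A F &= \sum_{j=0}^\infty \frac1{A+j} \int_0^\infty e^{-(A+j)x} f(x)\,dx,\\
\partial_B F &= \sum_{j=0}^\infty \frac1{B+j} \int_0^\infty e^{-(B+j)x} f(-x)\,dx.
\end{align*}
The same formulas hold with $D$ in place of $A$ and with $C$ in place of $B$.
\end{lemma}

\begin{proof}
The characteristic function of $f$ is
\[
\varphi(z) = \frac{\Gamma(A+iz)\,\Gamma(B-iz)\,\Gamma(C-iz)\,\Gamma(D+iz)}{\Gamma(A)\,\Gamma(B)\,\Gamma(C)\,\Gamma(D)}.
\]
By Stirling's formula, it decays exponentially in $|z|$, locally uniformly in the parameters. The inversion formula gives $F = \frac12 - \frac1\pi \int_0^\infty z^{-1} \operatorname{Im}\varphi(z)\,dz$. The series for $\Gamma'/\Gamma$ gives
\[
\partial_A \varphi(z) = iz\,\varphi(z) \sum_{j=0}^\infty \frac{1}{(A+j)(A+j+iz)}.
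\]
This series is dominated by $\sum_j (A+j)^{-2}$. We may thus differentiate under the integral and obtain the continuous derivative
\[
-\partial_A F = \sum_{j=0}^\infty \frac1{A+j} \cdot \frac1{2\pi} \int_{-\infty}^\infty \frac{\varphi(z)}{A+j+iz}\,dz.
\]
Inserting $(A+j+iz)^{-1} = \int_0^\infty e^{-(A+j)x} e^{-izx}\,dx$ and using Fourier inversion proves the first formula. The others follow from the symmetries of $F$ and from $F(A,B,C,D) = 1 - F(B,A,D,C)$.
\end{proof}

Our last tool is an instance of the variation diminishing property of the Laplace transform~\cite{Karlin}. We include a proof because we need the strict inequality.

\begin{lemma}\label{lquasi}
Let $h \colon [0,\infty) \to (0,\infty)$ be continuous and log-concave, and let it tend to zero at infinity. Let $J(\nu) = \nu \int_0^\infty e^{-\nu x} h(x)\,dx$. Then $J(\nu_2) > \min\{J(\nu_1), J(\nu_3)\}$ for all $0 < \nu_1 < \nu_2 < \nu_3$.
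\end{lemma}

\begin{proof}
Let $\eta > 0$ be the minimum. Since $\eta$ is a weighted average of $h$, the set $\{x \mid h(x) > \eta\}$ is non-empty. It is a bounded interval, with endpoints $x_1 < x_2$, say. Choose $\lambda_1,\lambda_3$ such that
\[
w(x) := \lambda_1 e^{(\nu_2-\nu_1)x} + \lambda_3 e^{(\nu_2-\nu_3)x}
\]
equals $1$ at $x_1$ and $x_2$. Both coefficients are positive, as otherwise $w$ would be strictly monotone or non-positive. So $w$ is strictly convex. Consequently, $(1-w)(h-\eta)$ is non-negative on $[0,\infty)$ and positive on $(x_1,x_2)$. Integrating it against $e^{-\nu_2 x}$ yields
\[
\frac{J(\nu_2)-\eta}{\nu_2} > \lambda_1 \frac{J(\nu_1)-\eta}{\nu_1} + \lambda_3 \frac{J(\nu_3)-\eta}{\nu_3} \ge 0. \qedhere
\]
\end{proof}

\section{Proofs of the Results}

For a table $T = (a,b,c,d)$ and a real number $t$ with $0 \le t < \beta$, let
\[
Q_t(T) := F(a+t+1,\, b-t,\, c-t,\, d+t+1).
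\]
By the symmetries of $F$, this depends on $T$ only through $\alpha,\beta,\rho$. If $T$ is the table of $X$, we can apply Lemma~\ref{lrep} with $j = \lfloor a+t \rfloor + 1$. Then $x \le t+1$, and therefore
\begin{equation}\label{eqQ}
\Pr[X > E[X]+t] \ge Q_t(T), \quad\text{with equality if $E[X]+t$ is an integer.}
\end{equation}
The following theorem is the core of this work.

\begin{theorem}\label{tmono}
Let $T$ and $T'$ be tables with $\alpha \le \alpha'$ and $\beta \le \beta'$. Assume that $\rho \le \rho'$ or $N \le N'$. Then $Q_t(T) \le Q_t(T')$ for all real $t$ with $0 \le t < \beta$.
\end{theorem}

\begin{proof}
If $\rho > \rho'$, then~\eqref{eqN} gives $N > \alpha + \rho'/\alpha + \beta + \rho'/\beta \ge N'$, because $x \mapsto x + \rho'/x$ decreases on $(0,\sqrt{\rho'}]$. Hence $\rho \le \rho'$ under either assumption.

We move from $T$ to $T'$ by raising first $\rho$, then $\alpha$, and then $\beta$. All intermediate triples belong to tables. It thus suffices to show that, at the table $(a,b,c,d) = (\alpha,\beta,\rho/\beta,\rho/\alpha)$,
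\begin{equation}\label{eqgoal}
\partial_\alpha Q_t > 0 \ \text{ if } a < d, \qquad\qquad \partial_\beta Q_t > 0 \text{ and } \partial_\rho Q_t > 0 \ \text{ if } b < c.
\end{equation}

\emph{Step 1: The derivatives as expectations.} Fix such a table and put
\[
g(y) := e^{-(t+1)y} f_{a+t+1,\,b-t,\,c-t,\,d+t+1}(y).
\]
By Lemma~\ref{ldens}~(a), $g$ is a positive multiple of $f_{a,b+1,c+1,d}$. For $\nu > 0$, let
\[
I(\nu) := \nu \int_0^\infty e^{-\nu x} g(x)\,dx, \qquad J(\nu) := \nu \int_0^\infty e^{-\nu x} g(-x)\,dx.
\]
At the point $(a+t+1,b-t,c-t,d+t+1)$, Lemma~\ref{lderiv} becomes
\[
-\partial_A F = \sum_{j=0}^\infty \frac{I(a+j)}{(a+j)(a+j+1+t)}, \qquad
\partial_B F = \sum_{j=0}^\infty \frac{J(b+j+1)}{(b+j-t)(b+j+1)}.
\]
Let $W$ be a random variable with $\Pr[W \ge w] = 1/(1+w)$ for $w \ge 0$. For $x > 0$, let $L_x := x + \lfloor xW \rfloor$. Then $L_x$ is strictly increasing in $x$, and
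\[
\Pr[L_x = x+j] = \frac{x}{(x+j)(x+j+1)}, \qquad j = 0,1,2,\dots
\]
Define, for $x > 0$ and $x > t$, respectively,
\[
u(x) := E\left[\frac{L_x+1}{L_x+1+t}\, I(L_x)\right], \qquad v(x) := E\left[\frac{L_x}{L_x-t}\, J(L_x+1)\right].
\]
Then $-a\,\partial_A F = u(a)$ and $b\,\partial_B F = v(b)$. In the same way, $-d\,\partial_D F = u(d)$ and $c\,\partial_C F = v(c)$. The chain rule gives
\begin{equation}\label{eqchain}
\begin{aligned}
\alpha\,\partial_\alpha Q_t &= u(d) - u(a),\\
\beta\,\partial_\beta Q_t &= v(b) - v(c),\\
\rho\,\partial_\rho Q_t &= v(c) - u(d).
\end{aligned}
\end{equation}

\emph{Step 2: Two values of $J$.} Lemma~\ref{ldens}~(b) and~(c) give
\[
\frac{J(b)}{g(0)} = \frac{f_{a,b,c+1,d}(0)}{f_{a,b+1,c+1,d}(0)} = \frac{b\,(N+1)}{(a+b)(b+d)}.
\]
Since $ad = bc$, the last denominator equals $bN$. The same computation applies with $b$ and $c$ exchanged. Hence
\begin{equation}\label{eqJ}
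J(b) = J(c) = (1+\tfrac1N)\, g(0) > g(0).
\end{equation}

\emph{Step 3: The function $u$.} By~\eqref{eqJ}, we have $g(y) > g(0)$ for some $y < 0$. Being log-concave, $g$ is then strictly decreasing on $[0,\infty)$. So $I(\nu) = \int_0^\infty e^{-x} g(x/\nu)\,dx$ is strictly increasing and smaller than $g(0)$. As $t \ge 0$, the factor $(L+1)/(L+1+t)$ is non-decreasing in $L$ and at most one. We conclude that
\begin{equation}\label{equ}
u(d) < g(0), \qquad\text{and}\qquad u(a) < u(d) \ \text{ if } a < d.
\end{equation}

\emph{Step 4: The function $v$.} Assume $b < c$ and let $\nu' > c$. We use Lemma~\ref{lquasi} with $h(x) = g(-x)$. Applied to $b < c < \nu'$, it shows together with~\eqref{eqJ} that $J(\nu') < J(b)$. Applied to $b < \nu < \nu'$, it then shows that
\[
J(\nu) > J(\nu') \quad\text{whenever } b < \nu < \nu' \text{ and } \nu' > c.
\]
In particular, $J$ decreases strictly on $(c,\infty)$. Its limit at infinity is $g(0)$. Since $b < L_b+1 < L_c+1$ and $L_c + 1 > c$, we obtain $J(L_b+1) > J(L_c+1) > g(0)$. The factor $L/(L-t)$ is non-increasing in $L > t$ and at least one. Therefore
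\begin{equation}\label{eqv}
v(b) > v(c) > g(0).
\end{equation}
Inserting~\eqref{equ} and~\eqref{eqv} into~\eqref{eqchain} proves~\eqref{eqgoal}.
\end{proof}

\begin{corollary}\label{ccomp}
Let $X$ and $X'$ be hypergeometric with tables $T$ and $T'$. Assume that $\alpha \le \alpha'$ and $\beta \le \beta'$, and that $\rho \le \rho'$ or $N \le N'$. If $t \ge 0$ and $E[X]+t$ is an integer, then
\[
\Pr[X' > E[X']+t] \ge \Pr[X > E[X]+t].
\]
\end{corollary}

\begin{proof}
For $t \ge \beta$, the right-hand side is zero. For $t < \beta$, combine~\eqref{eqQ} with Theorem~\ref{tmono}.
\end{proof}

The condition $t \ge 0$ cannot be relaxed. For $2 \le K < N$, the table of $X' \sim \Hyp(2N,K,2)$ is entrywise at least that of $X \sim \Hyp(N,K,1)$. Both expectations equal $K/N$, but $\Pr[X' > 0] < K/N = \Pr[X > 0]$. So the corollary fails for every rational $t \in (-1,0)$.

Theorem~\ref{tmono} also has a consequence for the binomial case. Applying it to tables $(a,b,ra,rb)$ with $r \to \infty$ shows that $\Pr[\Be(a+t+1,b-t) \le \frac{a}{a+b}]$ is non-decreasing in $a > 0$ and in $b > t$. For $a = np$ and $b = n(1-p)$, this is the smooth interpolation of the binomial tail studied by Wiklund. His Theorem~3 in~\cite{Wiklund} gives its monotonicity in $n$ for $p \le \frac12$. The case $p > \frac12$, obtained here, is part of the conjecture that follows that theorem.

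We now find the worst case when all expected counts are large.

\begin{corollary}\label{chalf}
Let $k \in \N$ and $S \sim \Hyp(4k,2k,2k)$. Let $X$ be hypergeometric with $\alpha,\beta \ge k$. Then for all integers $t \ge 0$,
\[
\Pr[X > E[X]+t] \ \ge\ \Pr[S > E[S]+t] \ >\ \frac12 - \frac{2t+1}{\sqrt{2\pi k}}.
\]
\end{corollary}

\begin{proof}
The table of $S$ is $(k,k,k,k)$, and that of $X$ has $\rho \ge k^2$. So the first inequality follows from Corollary~\ref{ccomp}. As $S$ is symmetric about its mode $k$, we have $\Pr[S > k+t] \ge \frac12 - (t+\frac12)\Pr[S=k]$. By Wallis' product, $w_k := \sqrt{\pi k}\, 4^{-k} \binom{2k}{k}$ increases to $1$. Hence $\Pr[S=k] = (w_k^2/w_{2k}) \sqrt{2/(\pi k)} < \sqrt{2/(\pi k)}$.
\end{proof}

When $\beta$ is only slightly larger than $t$, the estimate~\eqref{eqQ} loses too much. As in~\cite{GM,Doerr}, we then round the expectation down to an integer. There this is done by lowering $p$. Here we enlarge the urn to a size that need not be an integer.

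\begin{lemma}\label{lround}
Let $X \sim \Hyp(N,K,n)$ be normalized, with table $(a,b,c,d)$ and $a \ge 1$. Let
\[
T^* := \big(\lfloor a \rfloor,\ \lceil b \rceil,\ \lceil c \rceil,\ \lceil b \rceil \lceil c \rceil / \lfloor a \rfloor\big).
\]
Then $\alpha^* = \lfloor a \rfloor$, $\beta^* = n - \lfloor a \rfloor$, $\rho^* = (n - \lfloor a \rfloor)(K - \lfloor a \rfloor)$, and $N^* \ge N$. For all integers $t$ with $0 \le t < \beta$, we have $\Pr[X > E[X]+t] \ge Q_t(T^*)$.
\end{lemma}

\begin{proof}
Let $\theta = a - \lfloor a \rfloor$. Since $a+b = n$ and $a+c = K$ are integers, $\lceil b \rceil = b+\theta$ and $\lceil c \rceil = c+\theta$. The last entry $d^*$ of $T^*$ is at least $bc/a = d \ge a$. This gives the claims on the parameters. Lemma~\ref{lrep} with $x = t+1-\theta$ yields
\[
\Pr[X > E[X]+t] = F(\lfloor a \rfloor + t+1,\ \lceil b \rceil - t,\ \lceil c \rceil - t,\ d-\theta+t+1).
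\]
Raising the last argument to $d^*+t+1$ turns the right-hand side into $Q_t(T^*)$ and does not increase it.
\end{proof}

We can now say exactly when Lemma~\ref{ldoerr}~(a) remains true without replacement.

\begin{theorem}\label{tquarter}
Let $X \sim \Hyp(N,K,n)$ be normalized and $\alpha \ge \ln(\frac43)$. Then $\Pr[X > E[X]] < \frac14$ if $(N,K,n)$ is one of the triples
\begin{gather*}
(2K,K,2) \text{ with } K \ge 2, \qquad (3K,K,3) \text{ with } K \in [3..8],\\
(8,4,4), \qquad (9,6,3), \qquad (16,4,4), \qquad (20,5,4).
\end{gather*}
In all other cases, $\Pr[X > E[X]] > \frac14$.
\end{theorem}

\begin{proof}
Write $P = \Pr[X > E[X]]$ and recall that $a = \alpha$. If $a < 1$, then $1-P = \Pr[X=0] \le (1-\frac KN)^n < e^{-a} \le \frac34$. From now on let $a \ge 1$, and let $T^*$ be as in Lemma~\ref{lround}.

Assume first that $a \ge 2$. If $\rho^* \ge 6$, we use Theorem~\ref{tmono} to compare $T^*$ with the table $(2,1,6,3)$ of $\Hyp(12,8,3)$. This gives $P \ge \frac{14}{55} > \frac14$. Otherwise $\lfloor a \rfloor^2 \le \rho^* \le 5$, so $\lfloor a \rfloor = 2$ and $(n-2)(K-2) \in \{4,5\}$. Since $n+K \le N \le nK/2$, this leaves the triples $(8,4,4)$, $(9,6,3)$, and $(10,7,3)$. Their values of $P$ are $\frac{17}{70} < \frac14$, $\frac5{21} < \frac14$, and $\frac7{24} > \frac14$.

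Now assume that $1 \le a < 2$. Then $n \ge 2$, $N \le nK$, and $P$ equals
\[
R(N,K,n) := \Pr[\Hyp(N,K,n) \ge 2] = F(2,\,n-1,\,K-1,\,N-K-n+2),
\]
which decreases in $N$. It is thus enough to regard $N = nK$ and, if $R \le \frac14$ there, also $N = nK-1$.

For $n = 2$, we have $R(2K,K,2) = \frac{K-1}{4K-2} < \frac14$ and $R(2K-1,K,2) = \frac{K}{4K-2} > \frac14$.

For $n = 3$, we have $R(N,K,3) = \frac{K(K-1)(3N-2K-2)}{N(N-1)(N-2)}$, and hence
\begin{align*}
R(3K,K,3) &= \frac14 + \frac{K^2-9K+2}{12(3K-1)(3K-2)},\\
R(3K-1,K,3) &= \frac14 + \frac{K^2+7K-6}{12(3K-1)(3K-2)}.
\end{align*}
The first value is below $\frac14$ for $K \in [3..8]$ and above it for $K \ge 9$. The second is always above $\frac14$.

For $n \ge 4$, we have $\beta^* \ge 3$. If $\rho^* = (n-1)(K-1) \ge 15$, we compare $T^*$ with the table $(1,3,5,15)$ and obtain $P \ge R(24,6,4) = \frac{445}{1771} > \frac14$. Otherwise $n = 4$ and $K \in \{4,5\}$. Here $R(16,4,4) = \frac{89}{364}$ and $R(20,5,4) = \frac{241}{969}$ are below $\frac14$, whereas $R(15,4,4) = \frac{25}{91}$ and $R(19,5,4) = \frac{1055}{3876}$ are above it.
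\end{proof}

In each exceptional case, $E[X]$ is an integer and is the most likely of at most five values, and $\Pr[X > E[X]] \ge \frac16$. Hence $\Pr[X \ge E[X]] \ge \frac15 + \frac16$ in these cases. The inequality $\Pr[X \ge E[X]] > \frac14$ of Greenberg and Mohri therefore holds for all hypergeometric variables with $\alpha \ge \ln(\frac43)$.

\subsection*{Exceeding the Expectation by a Given Margin}

We close with the bound for all integer margins and all urn sizes.

\begin{theorem}\label{tmain}
Let $k \ge 1$ and $t \ge 0$ be integers. Let $m = k+t+1$ and $N_0 = m^2/\min\{k,t+1\}$. Let $X \sim \Hyp(N,K,n)$ with $\alpha \ge k$ and $\beta > t$, and let $M = \max\{N,N_0\}$. Then
\[
\Pr[X > E[X]+t] \ \ge\ \binom{kM/m}{m}\bigg/\binom Mm \ =\ \prod_{i=0}^{m-1} \frac{kM/m - i}{M-i}.
\]
If $N \ge N_0$ and $kN/m$ is an integer, then $\Hyp(N,kN/m,m)$ satisfies the assumptions and attains the bound.
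\end{theorem}

\begin{proof}
We may assume that the urn is normalized. Let $\ell = t+1$. The table $T^*$ of Lemma~\ref{lround} has $\alpha^* \ge k$, $\beta^* = \lceil \beta \rceil \ge \ell$, and $N^* \ge N$. We compare it with
\[
T_0 := (k,\ \ell,\ kr,\ \ell r), \qquad\text{where } r := \frac Mm - 1 \ge \frac{\max\{k,\ell\}}{\min\{k,\ell\}}.
\]
Since $\ell r \ge k$ and $kr \ge \ell$, the parameters $\alpha,\beta,\rho,N$ of $T_0$ are $k,\ell,k\ell r,M$. If $M = N$, then $M \le N^*$. If $M = N_0$, then $k\ell r = \max\{k,\ell\}^2 \le \max\{\alpha^*,\beta^*\}^2 \le \rho^*$. In both cases, Theorem~\ref{tmono} applies. Together with Lemma~\ref{lround}, it gives
\[
\Pr[X > E[X]+t] \ge Q_t(T^*) \ge Q_t(T_0) = F(m,1,C,D),
\]
where $C = kr-t$ and $D = \ell r + \ell$.

Now $F(m,1,C,D) = \Pr[U < V]$ for independent $U \sim \Be(m,1)$ and $V \sim \Be(C,D)$. As $\Pr[U < x] = x^m$ for $x \in [0,1]$, we obtain
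\[
F(m,1,C,D) = E[V^m] = \prod_{i=0}^{m-1} \frac{C+i}{C+D+i}.
\]
This is the claimed product, because $C+m-1 = kM/m$ and $C+D+m-1 = M$.

Finally, if $N \ge N_0$ and $kN/m$ is an integer, then $T_0$ is the table of $\Hyp(N,kN/m,m)$. Its expectation is the integer $k$, so equality follows from~\eqref{eqQ}.
\end{proof}

The $i$-th factor of the product equals $\frac km - (1-\frac km)\frac{i}{M-i}$. It is non-decreasing in $M$ and tends to $\frac km$. For $k=1$, we have $N_0 = m^2$, and the value of the product at $M = m^2$ is $1/\binom{m^2}{m}$. This proves~\eqref{eqmain}. In particular, the constants $\frac16$ and $\frac1{84}$ are attained by $\Hyp(4,2,2)$ and $\Hyp(9,3,3)$. At the other extreme, fixing $n$ and $p$, taking $K = \lceil pN \rceil$, and letting $N \to \infty$ recovers Lemma~\ref{lwiklund}, and with it the binomial constants $\frac14$ and $\frac1{27}$.

\end{document}
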